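# Bregman distances in θ-Hilbertian spaces and the Pythagorean inequality for products of equilibrium resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract :** The resolvent of one equilibrium problem satisfies a Pythagorean inequality for the Bregman distance. We ask how much of it survives in a product of $N$ resolvents with a common solution. In infinite dimension it survives with a constant of order $1/N$ exactly when the Bregman distance is comparable to the square of a metric. Our main theorem shows that in every subquotient of a θ-Hilbertian space, the Bregman distance of $\frac12\|\cdot\|^2$ equals one half of a squared *Hilbert* distance, up to factors between $\tan(\pi\theta/4)$ and $\cot(\pi\theta/4)$. The ratio of these factors is optimal for the class. It follows that the worst Pythagorean constant in the class has the exact order $\theta^2/N$ for $N\ge2$. After renorming, this covers all superreflexive Banach lattices. Uniform convexity and uniform smoothness alone give no positive constant, even in the plane.

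**Keywords :** Bregman distance; system of equilibrium problems; resolvent; complex interpolation; θ-Hilbertian space

**2020 Mathematics Subject Classification :** 47H09; 47J25; 46B70; 46B20

---

## 1 Introduction

In 1967, Bregman [3] showed that successive projections still work when the squared Euclidean distance is replaced by the linearization error of a convex function. This error need not be symmetric, and its square root need not satisfy a triangle inequality. What it retains is a Pythagorean inequality, on which most convergence proofs in Banach spaces rest.

Let $E$ be a real reflexive Banach space. Throughout, $f:E\to\mathbb R$ is convex, coercive and Fréchet differentiable, and $\nabla f$ is a homeomorphism of $E$ onto $E^*$. The main example is $f=\frac12\|\cdot\|^2$ on a uniformly convex and uniformly smooth space. Then $\nabla f$ is the duality mapping $J$.

**Definition 1.1.** [3] *The* Bregman distance *of $f$ is*
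$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

It satisfies the three point identity
$$D_f(z,x)=D_f(z,y)+D_f(y,x)+\langle\nabla f(y)-\nabla f(x),z-y\rangle. \tag{1.1}$$

Let $C\subset E$ be nonempty, closed and convex, and let $H:C\times C\to\mathbb R$ satisfy the usual conditions (A1)–(A4), recalled in Section 2. Write $EP(H)$ for the set of $p\in C$ with $H(p,y)\ge0$ for all $y\in C$. In 2010, Reich and Sabach [16] studied the resolvent $Res^f_H$, for which
$$D_f(p,Res^f_Hx)+D_f(Res^f_Hx,x)\le D_f(p,x),\qquad p\in EP(H),\ x\in E. \tag{1.2}$$

In 2016, Bunpatcharacharoen [4] treated a system of $N$ equilibrium problems through the product
$$\Theta_N^f=Res^f_{H_N}\cdots Res^f_{H_1}.$$
In estimate (3.19) of [4], inequality (1.2) is applied to $\Theta_N^f$ as if it were a single resolvent. This is not valid for $N\ge2$, even in the Euclidean plane, but it suggests the following quantity.

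**Definition 1.2.** *The* Pythagorean constant $c_N(f)$ *is the largest $c\ge0$ such that*
$$D_f(p,\Theta_N^fx)+c\,D_f(\Theta_N^fx,x)\le D_f(p,x) \tag{1.3}$$
*for all $C$, all $H_1,\dots,H_N$ satisfying* (A1)–(A4), *all $p\in\bigcap_kEP(H_k)$ and all $x\in E$. For $f=\frac12\|\cdot\|^2$ we write $c_N(E)$.*

In a Hilbert space (1.3) holds with $c=1/N$; see [6]. We ask in which Banach spaces this order persists. The composition theorem of Reich [15] for Bregman strongly nonexpansive operators is qualitative and gives no constant.

In 1991, Xu and Roach [18] bounded the Bregman distance of a power of the norm by the modulus of convexity from below and the modulus of smoothness from above; see also [17]. These bounds have the same order only in spaces isomorphic to Hilbert space. Bounds of matching order are known for integral functionals, for which the Bregman distance is comparable to a squared $L_2$-distance after a pointwise change of variable [9]. In 2018, Kindermann [11] proved approximate symmetry of the Bregman distance for the $p$-th power of the $L_p$-norm. The best symmetry constant also governs step sizes in Bregman gradient methods [1].

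In another direction, Odell and Schlumprecht [12] and Daher [8] constructed uniform homeomorphisms between unit spheres of Banach lattices and of complex interpolation spaces. Recently, bi-Hölder maps were obtained in [19] for subquotients of the θ-Hilbertian spaces of Pisier [13, 14]. These results compare norm distances, with moduli of continuity that are in general not linear.

In this paper, we show that if distance is measured by $D_f$ instead, the comparison with Hilbert space loses only a constant factor. Let $E$ be a subquotient of a θ-Hilbertian space, $f=\frac12\|\cdot\|^2$ and $\kappa=\tan(\pi\theta/4)$. We construct a mapping $M$ of $E$ into a Hilbert space with
$$\frac{\kappa}{2}|Mx-My|^2\le D_f(y,x)\le\frac1{2\kappa}|Mx-My|^2,\qquad x,y\in E. \tag{1.4}$$
Hence $c_N(E)\ge\kappa^2/N$. For this class of spaces, the ratio $\kappa^{-2}$ in (1.4) is optimal, and the bound on $c_N$ is optimal within a factor $2\pi^2$ for every $N\ge2$. To our knowledge, (1.4) has not been observed in this generality with any constants.

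Pairing extremal analytic functions with their duals and using the maximum principle is a standard device [7, 8]. The reduction to arcs is due to Pisier [14] and is also used in [19]. What we add is that the Bregman distance is a value of a nonnegative harmonic function which can be reflected across the Hilbertian part of the boundary. Harnack's inequality then gives (1.4).

## 2 Preliminaries

The conditions on a bifunction $H$ are:

- (A1) $H(x,x)=0$;
- (A2) $H(x,y)+H(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}H(tz+(1-t)x,y)\le H(x,y)$;
- (A4) $H(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** [16] *Under* (A1)–(A4), *for each $x\in E$ there is a unique $z=Res_H^fx\in C$ with*
$$H(z,y)+\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge0,\qquad y\in C,$$
*and* (1.2) *holds.*

We also use the inequality for the Bregman projection [5]:
$$D_f(y,proj_C^fx)+D_f(proj^f_Cx,x)\le D_f(y,x),\qquad y\in C. \tag{2.1}$$

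Fix $0<\theta<1$ and put
$$\kappa=\tan\frac{\pi\theta}4,\qquad r=\frac{1-\kappa}{1+\kappa},\qquad\text{so that}\qquad \frac{1-r}{1+r}=\kappa,\quad \frac{1-r^2}{1+r^2}\le2\kappa. \tag{2.2}$$
The mapping $z\mapsto\tan(\pi(z-1)/4)$ takes the strip $0<\operatorname{Re}z<1$ conformally onto the half disc
$$W=\{w:|w|<1,\ \operatorname{Re}w<0\}.$$
It takes the line $\operatorname{Re}z=1$ onto the diameter $I=(-i,i)$, and the point $\theta$ to $-r$. So $I$ has harmonic measure $\theta$ as seen from $-r$. We transfer all interpolation constructions to $W$, and "almost everywhere" refers to this harmonic measure.

Consider a measurable family of norms $\|\cdot\|_\zeta$ on $\mathbb C^n$, $\zeta\in\partial W$, whose constants of equivalence with the Euclidean norm have integrable logarithms. The interpolated norm is
$$\|x\|=\inf\Big\{\operatorname*{ess\,sup}_\zeta\|F(\zeta)\|_\zeta:\ F(-r)=x\Big\},$$
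where $F$ has coordinates in the Smirnov class. Its dual norm is obtained in the same way from the dual norms [7], [14, Section 5].

**Definition 2.2.** [14]

1. *Such a space is* θ-Euclidean *if $\|\cdot\|_\zeta$ is Hilbertian on a set of measure at least θ, and* arcwise θ-Euclidean *if this set can be taken to be $I$.*
2. *An ultraproduct of (arcwise) θ-Euclidean spaces is* (arcwise) θ-Hilbertian.
3. *A complex interpolation space $[X,K]_\theta$, with $X$ any Banach space and $K$ a Hilbert space, is* strictly θ-Hilbertian.

We regard all these spaces as real. Let $\mathcal H_\theta$ be the class of real Banach spaces isometric to a quotient of a closed subspace of a θ-Hilbertian or strictly θ-Hilbertian space.

**Lemma 2.3.** [13, 14]

1. *Every space in $\mathcal H_\theta$ is uniformly convex and uniformly smooth.*
2. *Every θ-Hilbertian space is isometric to a subquotient of an arcwise θ-Hilbertian space* [14, Theorem 7.1].
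3. *Every superreflexive Banach lattice is isomorphic to a space in $\mathcal H_\theta$ for some θ.*

Part (1) is the usual interpolation of the parallelogram law, applied to the space and to its dual.

Let $\Gamma_m$ be the set of $m\times m$ matrices $[(a_j\mid b_i)]_{i,j}$, where the $a_j$ and $b_i$ lie in the unit ball of a complex Hilbert space. This set is convex, as one sees by taking orthogonal sums. It is compact, because dimension $2m$ suffices.

**Lemma 2.4.** *Let $E$ be strictly θ-Hilbertian or arcwise θ-Euclidean, and let $x_1,\dots,x_m$ be unit vectors with complex norming functionals $x_1^*,\dots,x_m^*$. There is a holomorphic matrix function $h$ on $W$ such that*
$$|h_{ij}|\le1\ \text{ on }W,\qquad h_{ij}(-r)=x_i^*(x_j),\qquad h(\zeta)\in\Gamma_m\ \text{ for a.e. }\zeta\in I.$$

***Proof.*** Let $0<\varepsilon<1$. We choose holomorphic $F_j$ and $G_i$, whose boundary values lie in the unit balls of the boundary spaces and of their duals respectively, with
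$$\|F_j(-r)-x_j\|\le\varepsilon,\qquad G_i(-r)=(1-\varepsilon)x_i^*.$$

For a θ-Euclidean space this is possible by the definition of the norm and by duality. For $E=[X,K]_\theta$ we may assume that $X\cap K$ is dense in $X$ and in $K$. Then $E^*=[X^*,K^*]_\theta$ isometrically, and $F_j$ can be taken to be a finite sum of scalar functions times vectors of $X\cap K$ [2, Theorem 4.2.2, Lemma 4.2.3, Corollary 4.5.2].

In both cases $h^\varepsilon_{ij}=\langle G_i,F_j\rangle$ belongs to the Smirnov class and has boundary values of modulus at most $1$. Thus $|h^\varepsilon_{ij}|\le1$ on $W$. Also $h^\varepsilon\in\Gamma_m$ a.e. on $I$, and $|h_{ij}^\varepsilon(-r)-x_i^*(x_j)|\le2\varepsilon$.

Let $h$ be a weak\* cluster point in $H^\infty$ as $\varepsilon\to0$. Evaluation at $-r$ is weak\* continuous, and the condition on $I$ is weak\* closed because $\Gamma_m$ is compact and convex. □

The next lemma goes in the opposite direction and will supply the extremal examples.

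**Lemma 2.5.** *Let $h$ be an $m\times m$ matrix function, holomorphic near $\overline W$, with $h_{ii}=1$ and $|h_{ij}|\le1$ on $\overline W$. Suppose that $h(\zeta)$ is positive definite for $\zeta\in\overline I$. Then there is an arcwise θ-Euclidean norm on $\mathbb C^m$ for which the basis vectors $e_j$ have norm one and, with $f=\frac12\|\cdot\|^2$,*
$$D_f(e_j,e_i)=1-\operatorname{Re}h_{ij}(-r).$$

***Proof.*** Put $\|c\|_\zeta=(c^*h(\zeta)c)^{1/2}$ on $I$, and $\|c\|_\zeta=\sum_j|c_j|$ on the semicircle. Constant functions show that $\|e_j\|\le1$ in the interpolated norm.

On both parts of the boundary we have $|(h(\zeta)c)_i|\le\|c\|_\zeta$; on $I$ this is the Cauchy–Schwarz inequality. The maximum principle applied to $(hF)_i$ gives $|(h(-r)c)_i|\le\|c\|$. This functional equals $1$ at $e_i$. Hence $\|e_i\|=1$, and the real part of the functional is $Je_i$. It remains to note that $D_f(e_j,e_i)=1-\langle Je_i,e_j\rangle$. □

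## 3 Main Results

**Theorem 3.1.** *Let $0<\theta<1$, $\kappa=\tan(\pi\theta/4)$, $E\in\mathcal H_\theta$ and $f=\frac12\|\cdot\|^2$. There are a real Hilbert space $\mathcal K$ and a positively homogeneous mapping $M:E\to\mathcal K$ such that $|Mx|=\|x\|$ and*
$$\frac\kappa2|Mx-My|^2\le D_f(y,x)\le\frac1{2\kappa}|Mx-My|^2,\qquad x,y\in E. \tag{3.1}$$
*In particular, $D_f(x,y)\ge\kappa^2D_f(y,x)$.*

***Proof.*** We shall prove the following finite statement.

(∗) *For all unit vectors $x_1,\dots,x_m\in E$ there are unit vectors $v_1,\dots,v_m$ in a real Hilbert space with*
$$\kappa\big(1-(v_i\mid v_j)\big)\le1-\langle Jx_i,x_j\rangle\le\kappa^{-1}\big(1-(v_i\mid v_j)\big).$$

Firstly, let $E$ be strictly θ-Hilbertian or arcwise θ-Euclidean, and take $h$ from Lemma 2.4. Since $|h_{ii}|\le1$ and $h_{ii}(-r)=1$, the maximum principle gives $h_{ii}\equiv1$.

For a.e. $\zeta\in I$ we have $h_{ij}(\zeta)=(a_j\mid b_i)$ with $|a_j|,|b_i|\le1$. The equality $(a_i\mid b_i)=1$ forces $a_i=b_i$. Hence $h(\zeta)$ is positive semidefinite a.e. on $I$.

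For $c\in\mathbb C^m$, the bounded holomorphic function $q_c=c^*hc$ therefore has nonnegative boundary values a.e. on $I$. By Schwarz reflection it extends to the unit disc, with $q_c(-\bar w)=\overline{q_c(w)}$, and $q_c(0)\ge0$ by continuity. By polarization, $h$ extends to the disc and
$$h(-\bar w)=h(w)^*. \tag{3.2}$$
The matrix $h(0)$ is positive semidefinite with unit diagonal. So $\operatorname{Re}h_{ij}(0)=(v_i\mid v_j)$ for some unit vectors $v_i$ in a real Hilbert space.

By (3.2), $|h_{ij}|\le1$ on the whole disc. Thus $u=1-\operatorname{Re}h_{ij}$ is a nonnegative harmonic function there, and Harnack's inequality gives
$$\frac{1-r}{1+r}\,u(0)\le u(-r)\le\frac{1+r}{1-r}\,u(0).$$
Since $u(-r)=1-\langle Jx_i,x_j\rangle$, this is (∗) by (2.2).

Next, we check that (∗) passes to ultraproducts, subspaces and quotients. All spaces involved are smooth and reflexive by Lemma 2.3(1).

- In an ultraproduct, represent each $x_i$ by a family of unit vectors. The family of their norming functionals represents $Jx_i$. Take the limit of the Gram matrices along the ultrafilter.
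- In a subspace, the norming functional of $x_i$ is the restriction of $Jx_i$.
- In a quotient, lift each $x_i$ to a unit vector $\tilde x_i$. The functional $Jx_i$, composed with the quotient mapping, norms $\tilde x_i$ and so equals $J\tilde x_i$. Hence $\langle Jx_i,x_j\rangle=\langle J\tilde x_i,\tilde x_j\rangle$.

By Lemma 2.3(2), statement (∗) holds in every $E\in\mathcal H_\theta$.

Finally, let $S_E$ be the unit sphere. Extend by zero the Gram matrices given by (∗) for the finite subsets of $S_E$, and take a cluster point in the compact space $[-1,1]^{S_E\times S_E}$. It is a positive semidefinite kernel with unit diagonal, so it has the form $(Mx\mid My)$ for a mapping $M$ of $S_E$ into the unit sphere of a Hilbert space. This gives (3.1) on $S_E$.

Extend $M$ by positive homogeneity. For $x,y\in S_E$ and $s,t\ge0$,
$$D_f(ty,sx)=\tfrac12(s-t)^2+st\,D_f(y,x),$$
$$\tfrac12|sMx-tMy|^2=\tfrac12(s-t)^2+st\cdot\tfrac12|Mx-My|^2.$$
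Since $\kappa\le1$, inequality (3.1) follows on all of $E$. □

We now return to a general $f$ and define
$$\gamma_N(f)=\inf\left\{\frac{\sum_{j=1}^ND_f(z_j,z_{j-1})}{D_f(z_N,z_0)}:\ z_0,\dots,z_N\in E,\ z_N\ne z_0\right\}.$$

**Theorem 3.2.** *Let $E\neq\{0\}$ and $f$ be as in Section 1.*

1. *We have $c_N(f)\ge\gamma_N(f)$. If $\dim E\ge N$, then $c_N(f)=\gamma_N(f)\le1/N$.*
2. *If $ad^2\le D_f\le bd^2$ for a metric $d$ on $E$ and constants $a,b>0$, then $c_N(f)\ge a/(bN)$.*
3. *If $\dim E=\infty$ and $\inf_NNc_N(f)>0$, then such $d$, $a$ and $b$ exist.*

***Proof.*** (1) Put $z_0=x$ and $z_j=Res^f_{H_j}z_{j-1}$. Adding the inequalities (1.2) gives
$$D_f(p,z_0)-D_f(p,z_N)\ge\sum_jD_f(z_j,z_{j-1}).$$
Hence $c_N\ge\gamma_N$.

Conversely, let $\dim E\ge N$ and take a chain with $z_N\ne z_0$. Since $\nabla f$ is a homeomorphism, an arbitrarily small perturbation makes the functionals
$$\eta_j=\nabla f(z_{j-1})-\nabla f(z_j),\qquad 1\le j\le N,$$
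linearly independent. The affine functions $\ell_j(y)=\langle\eta_j,y-z_j\rangle$ then have a common zero $p$. On $C=E$ define
$$H_j(x,y)=\ell_j(y)^+-\ell_j(x)^+.$$
These bifunctions satisfy (A1)–(A4), and $p\in EP(H_j)$ for every $j$. Moreover,
$$H_j(z_j,y)+\langle\nabla f(z_j)-\nabla f(z_{j-1}),y-z_j\rangle=\ell_j(y)^+-\ell_j(y)\ge0,$$
so $z_j=Res^f_{H_j}z_{j-1}$. Since $\ell_j(p)=0$, identity (1.1) gives equality in (1.2) at every step. Therefore $c_N\le\gamma_N$.

Write $S(x,y)=D_f(x,y)+D_f(y,x)=\langle\nabla f(x)-\nabla f(y),x-y\rangle$. If $z_0,\dots,z_N$ divide a segment into equal parts, then
$$\sum_{j=1}^NS(z_j,z_{j-1})=\frac1N\,S(z_N,z_0). \tag{3.3}$$
One of the two orientations of this chain shows that $\gamma_N\le1/N$.

(2) By the triangle and Cauchy–Schwarz inequalities,
$$D_f(z_N,z_0)\le b\Big(\sum_jd(z_j,z_{j-1})\Big)^2\le\frac{bN}a\sum_jD_f(z_j,z_{j-1}).$$

(3) By (1) there is $A\ge1$ such that every chain satisfies
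$$D_f(z_N,z_0)\le AN\sum_jD_f(z_j,z_{j-1}). \tag{3.4}$$
Let $d(x,y)$ be the infimum of $\sum_jS(z_j,z_{j-1})^{1/2}$ over all finite chains from $x$ to $y$. This is a pseudometric with $d^2\le S$.

Take such a chain with $N$ steps, with $s_j=S(z_j,z_{j-1})^{1/2}>0$ and $L=\sum_js_j$. Divide its $j$-th segment into $\lceil ms_j\rceil$ equal parts. The new chain has at most $mL+N$ steps. By (3.3), its Bregman distances add up to at most $L/m$. Applying (3.4) and letting $m\to\infty$ gives $D_f(y,x)\le AL^2$. Thus $D_f\le Ad^2$, and $d$ is a metric.

It remains to bound $S$ by a multiple of $D_f$. This is a doubling argument of the kind familiar from the engulfing property [10]. Put $x_t=x+t(y-x)$ and
$$\varphi(t)=\langle\nabla f(x_t)-\nabla f(x),y-x\rangle .$$
Then $\varphi$ is nondecreasing, $S(x,y)=\varphi(1)$, and $D_f(y,x)=\int_0^1\varphi\ge\frac12\varphi(\frac12)$.

For $0<s<t$, apply (1.1) and (3.4) to the chain $x_t,x_s,x_0$:
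$$s\big(\varphi(t)-\varphi(s)\big)\le D_f(x_0,x_t)\le2A\Big[(t-s)\big(\varphi(t)-\varphi(s)\big)+s\varphi(s)\Big].$$
With $t=(1+\frac1{4A})s$ this gives $\varphi(t)\le(1+4A)\varphi(s)$. Choose $n$ with $(1+\frac1{4A})^n\ge2$. Then
$$d(x,y)^2\le\varphi(1)\le(1+4A)^n\varphi(\tfrac12)\le2(1+4A)^nD_f(y,x).\qquad□$$

**Example 3.3.** Give $\mathbb R^2$ the $\ell_4$-norm on the first and third quadrants, and the $\ell_2$-norm on the other two. This Day–James norm is smooth and strictly convex, hence uniformly smooth and uniformly convex. For $t>0$ take
$$z_0=(1,-t^2),\qquad z_1=(1,0),\qquad z_2=(1,t).$$
Then $D_f(z_1,z_0)=t^4/2$ and $D_f(z_2,z_1)\le t^4/4$, while $D_f(z_2,z_0)\ge t^3$ by (1.1). Letting $t\to0$ gives $c_2(E)=0$. By adding zero bifunctions, $c_N(E)=0$ for all $N\ge2$.

**Theorem 3.4.** *Let $0<\theta<1$ and $\kappa=\tan(\pi\theta/4)$, and use $f=\frac12\|\cdot\|^2$ on every space.*

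1. *The infimum of $D_f(x,y)/D_f(y,x)$ over $E\in\mathcal H_\theta$ and $x\ne y$ is exactly $\kappa^2$. Hence the ratio of the constants in* (3.1) *cannot be reduced for the class, whatever mapping $M$ is used.*
2. *For every $N\ge2$,*
$$\frac{\kappa^2}N\le\inf_{E\in\mathcal H_\theta}c_N(E)\le\frac{2\pi^2\kappa^2}N.$$

***Proof.*** Both lower bounds follow from Theorems 3.1 and 3.2(2). For the upper bounds fix $0<\rho<1$.

(1) Let $m=2$, $h_{11}=h_{22}=1$ and
$$h_{12}(w)=1-\varepsilon\frac{1-\rho w}{1+\rho w},\qquad h_{21}(w)=1-\varepsilon\frac{1+\rho w}{1-\rho w}.$$
On the closed disc both fractions stay in a compact subset of the open right half-plane. So $|h_{12}|,|h_{21}|<1$ for small $\varepsilon>0$. On $\overline I$ we have $h_{21}=\overline{h_{12}}$, so $h$ is positive definite there. Lemma 2.5 gives a space in which
$$\frac{D_f(e_1,e_2)}{D_f(e_2,e_1)}=\Big(\frac{1-\rho r}{1+\rho r}\Big)^2.$$
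This tends to $\kappa^2$ as $\rho\to1$.

(2) Put $\tau=\pi/N$ and
$$a(w)=\frac{1-\rho^2w^2}{1+\rho^2w^2},\qquad \psi(t)=(1-\cos t)(\cos\tau-\cos t),$$
$$\phi_w(t)=a(w)(1-\cos2t)+\frac{\psi(t)}{a(w)}.$$
Define $h_{ij}(w)=1-\varepsilon\phi_w((j-i)\tau)$ for $0\le i,j\le N$. Clearly $h_{ii}=1$.

We have $\psi(k\tau)\ge0$ for every integer $k$. On the closed disc, $a$ and $1/a$ stay in a compact subset of the open right half-plane. Hence $|\phi_w(k\tau)|^2\le B\operatorname{Re}\phi_w(k\tau)$ for a constant $B$. It follows that $|h_{ij}|\le1$ when $\varepsilon\le2/B$.

The identity $\psi(t)=(1+\cos\tau)(1-\cos t)-\frac12(1-\cos2t)$ gives
$$1-\varepsilon\phi_w(t)=q_0+q_1\cos t+q_2\cos2t,$$
where
$$q_1=\varepsilon\,\frac{1+\cos\tau}a,\qquad q_2=\varepsilon\Big(a-\frac1{2a}\Big),\qquad q_0=1-q_1-q_2.$$
On $\overline I$ the function $a$ is real, bounded and at least $1$. So all three coefficients are positive there for small $\varepsilon$. Each matrix $[\cos k(j-i)\tau]_{i,j}$ is positive semidefinite, and therefore so is $h$ on $\overline I$.

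For $0<\delta<1$, Lemma 2.5 applies to $(1-\delta)h+\delta\,\mathrm{Id}$. It gives a space in $\mathcal H_\theta$ of real dimension $2N+2$. Put $a_0=a(-r)$. Since $\psi(\tau)=0$ and $\psi(\pi)=2(1+\cos\tau)$, as $\delta\to0$ we have
$$D_f(e_j,e_{j-1})\to2\varepsilon a_0\sin^2\tau,\qquad D_f(e_N,e_0)\to\frac{2\varepsilon(1+\cos\tau)}{a_0}.$$
By Theorem 3.2(1),
$$\inf_{E\in\mathcal H_\theta}c_N(E)\le Na_0^2(1-\cos\tau)\le\frac{\pi^2a_0^2}{2N}.$$
As $\rho\to1$, $a_0$ tends to $(1-r^2)/(1+r^2)$, which is at most $2\kappa$ by (2.2). □

**Corollary 3.5.**

1. *Let $1<q<\infty$, $q\ne2$ and $1/q+1/q'=1$. For every subquotient $E$ of an $L_q$-space, commutative or over a semifinite von Neumann algebra,* (3.1) *and $c_N(E)\ge\kappa^2/N$ hold with $\theta=2/\max\{q,q'\}$.*
2. *Every superreflexive Banach lattice has an equivalent norm for which these conclusions hold with some θ.*
3. *Let $(Y,\|\cdot\|)$ have finite dimension $n\ge2$, and let $0<\varepsilon<\frac12\log n$. There is a norm with $e^{-\varepsilon}\|x\|\le\|x\|'\le\|x\|$ such that, for all $N$,*
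$$c_N(Y,\|\cdot\|')\ge\frac{\varepsilon^2}{N\log^2n}.$$

***Proof.*** Part (1) follows from $L_q=[L_1,L_2]_\theta$ for $q<2$ and $L_q=[L_\infty,L_2]_\theta$ for $q>2$. Part (2) follows from Lemma 2.3(3).

For (3), embed $Y$ isometrically in a complexification $X$. By John's theorem, $X$ has a Hilbert norm with $|x|\le\|x\|\le\sqrt n\,|x|$. Interpolate between the two norms with $\theta=2\varepsilon/\log n$ and restrict to $Y$. The new norm lies between $n^{-\theta/2}\|\cdot\|$ and $\|\cdot\|$, and $\kappa\ge\pi\theta/4\ge\varepsilon/\log n$. □

The next corollary gives a Hilbert-space rate for shrinking projections of the form used in [4].

**Corollary 3.6.** *Let $E\in\mathcal H_\theta$ and $f=\frac12\|\cdot\|^2$. Let $C_1\subset E$ be closed and convex, $x_1=u\in C_1$, $u_n\in E$, $\xi_n\ge0$, and*
$$C_{n+1}=\{z\in C_n:D_f(z,u_n)\le D_f(z,x_n)+\xi_n\},\qquad x_{n+1}=proj^f_{C_{n+1}}u.$$
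*If a point $p$ lies in every $C_n$, then*
$$\sum_{n=1}^mD_f(u_n,x_n)\le\frac2{\kappa^2}\Big(2D_f(p,u)+\sum_{n=1}^m\xi_n\Big).$$
*In particular, let $C_1=C$, $u_n=\Theta_N^fx_n$, $\xi_n=0$ and $p\in\bigcap_kEP(H_k)$. Then*
$$\min_{n\le m}D_f(\Theta_N^fx_n,x_n)\le\frac{4D_f(p,u)}{\kappa^2m}.$$

***Proof.*** By (2.1), $D_f(x_{n+1},x_n)\le D_f(x_{n+1},u)-D_f(x_n,u)$ and $D_f(x_n,u)\le D_f(p,u)$. Thus $\sum_nD_f(x_{n+1},x_n)\le D_f(p,u)$. Using (3.1) twice and $x_{n+1}\in C_{n+1}$, we get
$$\begin{aligned}D_f(u_n,x_n)&\le\frac1\kappa\big(|Mx_{n+1}-Mu_n|^2+|Mx_{n+1}-Mx_n|^2\big)\\&\le\frac2{\kappa^2}\big(2D_f(x_{n+1},x_n)+\xi_n\big).\end{aligned}$$
Now sum over $n$. In the particular case, $p\in C_n$ for all $n$ by (1.2). □

For the anchored scheme of [4], the condition $p\in C_n$ is a genuine hypothesis, since the anchor term in estimate (3.4) of that paper is absent from its half-spaces.

Finally, the modulus of continuity of $M$ is controlled by the actual moduli of convexity $\delta_E$ and smoothness $\rho_E$ of the space. The parameter θ enters only through a constant factor.

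**Corollary 3.7.** *Let $E\in\mathcal H_\theta$. For unit vectors $x,y$, the mapping of Theorem 3.1 satisfies*
$$4\kappa\,\delta_E(\|x-y\|)\le|Mx-My|^2\le\frac4\kappa\,\rho_E(\|x-y\|).$$

***Proof.*** We have $D_f(y,x)=2-\langle Jx,x+y\rangle\ge2\delta_E(\|x-y\|)$. Also,
$$D_f(y,x)=\langle Jx,2x-y\rangle-1\le\|x+(x-y)\|+\|x-(x-y)\|-2\le2\rho_E(\|x-y\|).$$
Apply (3.1). □

**Remark 3.8.** Theorem 3.4 concerns the whole class $\mathcal H_\theta$, and individual spaces may have better constants. We do not determine $\inf_{E\in\mathcal H_\theta}c_N(E)$ more precisely than within the factor $2\pi^2$. Nor do we decide whether an estimate of the form (3.1) forces a space to be isomorphic to a member of some $\mathcal H_\theta$.
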